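# Learning Prices from a Strategic Buyer under Arbitrary Discounting

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller who learns from a buyer's purchases gives her a reason to hide her demand. The resulting regret depends on how she discounts the future, but published guarantees for posted prices essentially require discounting that is geometric or faster. We treat every nonincreasing discount sequence. Paralleling a total variation (TV) argument from the study of algorithmic collusion, we show that a seller can discriminate between two buyers only if their discounted action distributions are far apart in TV distance. For a buyer with a fixed value, this yields a formula for the minimax regret of deterministic algorithms, tight up to absolute constants. The formula is a minimum energy of the subset sums of the discount sequence, and a reward-shaping algorithm, TOLL (Tariff On a Ledger, with Lotteries), attains it. We also determine the minimax regret of randomized algorithms up to a factor $T^{o(1)}$, and show that it can be exponentially smaller. Finally, we give a necessary and sufficient condition for no-regret pricing against arbitrary value distributions.

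## 1 Introduction

In January 2025, staff of the U.S. Federal Trade Commission reported that pricing intermediaries use data such as shopping history to tailor prices to individuals [6]. A buyer who knows this may refuse a good offer today to obtain better ones later. Amin, Rostamizadeh and Syed [3] posed the seller's task as an online learning problem in which the buyer weights round $t$ by an arbitrary nonincreasing sequence $\gamma_t$. They proved a regret lower bound of $T_\gamma/12$, where $T_\gamma=\sum_t\gamma_t/\gamma_1$. They gave algorithms for geometric sequences and left weaker discounting to future work.

We address the general question: for which discount sequences can a seller learn, and at what rate? Our analysis is related to an idea of Sivachandran and Paleja [15]. By comparing equilibrium play with an intermediate path, they bound the TV distance between two conditional action distributions from below by a ratio of continuation payoffs. They then control this distance to remove the incentives it supports. Our Proposition 1 resembles the first step, and our TV cap (Proposition 3) carries the second over to pricing. We obtain three results. **1)** For every discount sequence, we determine the deterministic minimax regret up to absolute constants (Theorem 1). **2)** For every discount sequence, we determine the randomized minimax regret up to a factor $2^{O(\sqrt{\log T})}$ (Theorem 1). Randomization can reduce regret from $\Omega(T/\log T)$ to $O(\log T)$ (Proposition 5). **3)** We characterize exactly when sublinear regret is possible, for both fixed and stochastic values (Theorem 2). For a sequence that does not depend on the horizon, $T_\gamma$ must be slowly varying in $T$, so $T_\gamma=o(T)$ is far from sufficient.

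## 2 Related Work

**Regret against strategic buyers.** For a truthful buyer with a fixed value, the minimax regret is $\Theta(\log\log T)$ [9]. Under geometric discounting, the bounds of [3, 12] were improved to $O(T_\gamma\log T_\gamma\log\log T)$ [4] and $O(\log T+T_\gamma\log T_\gamma)$ [7]. Drutsa [5] extended his guarantee to sequences with nonincreasing ratios $\gamma_{t+1}/\gamma_t$, and noted that his hypothesis fails for $1/(t(t+1))$. Zuo [17] recently obtained $\Theta(T_\gamma)$ for geometric discounting using menus of lotteries, and explicitly left upper bounds for arbitrary sequences aside. Vanunts and Drutsa [16] study the Bayesian problem through the buyer's discounted quantity, which we also use.

**Controlling incentives.** Delays [7] and differential privacy [1, 10, 11] limit an agent's influence on her future, and Proposition 3 is in this tradition. TOLL charges for cumulative quantity, as in nonlinear pricing [13] and market scoring rules [8]. Its tariff comes from the equilibrium-measure principle of potential theory [14].

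**Positioning of TOLL.** Earlier algorithms search for the buyer's value and rely on fast decay to keep her nearly truthful. TOLL assumes no decay, and its guarantee is matched by a lower bound for each individual sequence. We take the idea behind the TV cap from [15] but use none of its theorems.

## 3 Preliminaries

In each round $t\le T$ the seller posts $p_t\in[0,1]$. The buyer sees $p_t$ and her value $v_t$, and chooses $a_t\in\{0,1\}$. Values are i.i.d. from a distribution on $[0,1]$ that only she knows. She has a *fixed value* if this distribution is a point mass. The history before round $t$ is $h_t=(p_u,a_u)_{u<t}$.

**Assumption 1 (Discounting).** The seller knows $\gamma_1\ge\dots\ge\gamma_T>0$. We set $\gamma_t=0$ for $t>T$.

**Assumption 2 (Best response).** The seller commits to an algorithm, and the buyer maximizes $\mathbb E\sum_t\gamma_ta_t(v_t-p_t)$ against it.

### 3.1 Strategic Regret

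The regret is $T\max_p p\Pr[v_1\ge p]-\mathbb E\sum_ta_tp_t$. Let $R^{\rm det}$ and $R^{\rm rand}$ be the minimax regrets of deterministic and randomized algorithms over fixed values. Let $R^{\rm iid}$ be the minimax regret of randomized algorithms over all value distributions. Our upper bounds hold for every best response, and our lower bounds for every selection of pure best responses.

Write $G_t=\sum_{u\ge t}\gamma_u$ for the weight remaining at round $t$. For a best-responding buyer with fixed value $v$, let $\mathrm{Reg}(v)$ be the regret and let
$$Z_t(v)=\mathbb E\sum_{u\ge t}\gamma_u(v-a_up_u).$$

**Lemma 1.** Let $\lambda_1=1/\gamma_1$ and $\lambda_t=1/\gamma_t-1/\gamma_{t-1}\ge0$ for $t\ge2$.

1. $\mathrm{Reg}(v)=\sum_t\lambda_tZ_t(v)$.
2. $\mathrm{Reg}(v)$ is at least $v$ times the expected number of rejections.
3. $\sum_t\lambda_tG_t=T$, and $\sum_t\lambda_tG_t\varphi_t\ge\sum_t\varphi_t$ for every nonincreasing sequence $\varphi_t$.

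*Proof.* For any sequence $x$, we have $\sum_t\lambda_t\sum_{u\ge t}\gamma_ux_u=\sum_ux_u$. This gives 1 and 3. The buyer's expected discounted surplus from any round onward is nonnegative, since she can reject every remaining offer. By the identity, her expected undiscounted surplus is also nonnegative, which is 2. ∎

### 3.2 Three Measures of a Discount Sequence

For $S\subseteq\{1,\dots,T\}$, write $\gamma(S)=\sum_{t\in S}\gamma_t$.

**Definition 1 (Energy).** With $S,S'$ drawn independently from a distribution $\nu$ on subsets,
$$\mathcal E=\min_\nu\Big\{\mathbb E|S|+\sum_{t=1}^T\Pr\big[\,|\gamma(S)-\gamma(S')|\le G_t\big]\Big\}.$$

Think of $S$ and $S'$ as the rounds rejected by two random buyers. The first term counts lost sales. The second counts rounds in which the remaining weight still covers the gap between the two buyers.

**Definition 2 (Resolution index).** Let $H_{s,r}=\gamma_s+\dots+\gamma_{s+r-1}$. Then $\Phi$ is the least integer $r\ge1$ such that
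$$\sum_{t=1}^T\frac{G_t}{G_t+H_{s,r}}\le 2^s r\qquad\text{for all }1\le s\le T.$$

**Definition 3 (Residual duration).** $D_s=\sum_{t\ge s}G_t/G_s=\sum_{t\ge s}(t-s+1)\gamma_t/G_s$.

Since $G_t+H_{s,r}\le2G_s$ for $t\ge s$, we have
$$D_s\le2^{s+1}\Phi.\tag{1}$$

## 4 Detecting Price Discrimination via Total Variation Distance

### 4.1 Discounted Action Distributions

**Definition 4.** Fix a history $h$ before round $s$ and a buyer with fixed value $v$. Draw a round $u\ge s$ with probability $\gamma_u/G_s$, independently of play. The *discounted action distribution* $\pi_v(\cdot\mid h)$ is the law of $a_u$ given $h$.

We write $Z_t(v\mid h)$ for the version of $Z_t(v)$ conditioned on $h$.

### 4.2 TV Distance as a Necessary Condition

**Proposition 1 (TV distance detects discrimination).** Let $s\le t$, and suppose that buyers with fixed values $v'<v$ both play optimally from a history $h$ before round $s$. Then $Z_t(v\mid h)\ge0$, and
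$$\big\|\pi_v(\cdot\mid h)-\pi_{v'}(\cdot\mid h)\big\|_{TV}\ \ge\ \frac1{G_s}\Big(G_t-\frac{Z_t(v\mid h)}{v-v'}\Big).$$

*Proof sketch.* Consider the intermediate path on which the low buyer imitates the high buyer until round $t$ and then leaves. She does not prefer this path, and the high buyer does not prefer to imitate her. The two inequalities add up to the claim. See Appendix A.1.

To apply this to many buyers at once, take the values $\frac12+\frac i{2n}$ for $1\le i\le n$, and fix a pure best response for each. Write $p_t=f_t(h_t,\xi_t)$ with independent coins $\xi_t$, and run all $n$ buyers on the same coins. Two buyers *collide at $(s,t)$* if they have the same history before round $s$ and their discounted action distributions there are within TV distance $G_t/(2G_s)$. Let $c_{s,t}$ be the probability of a collision, over the coins and two independent uniform values.

**Corollary 1 (Collisions cost regret).** For $s\le t$, the average of $Z_t(v)$ over the $n$ values is at least $\frac{G_t}8\big(c_{s,t}-\frac1n\big)$.

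*Proof.* Almost surely, each buyer plays optimally from the history she reaches. If $j$ lower values collide with $v$, one of them lies at least $j/(2n)$ below $v$. Proposition 1 then gives $Z_t(v\mid h_s)\ge jG_t/(4n)$. The mean of $j/n$ is $(c_{s,t}-1/n)/2$. ∎

## 5 Attaining the Bounds via Reward Shaping

### 5.1 Reward Shaping on a Ledger

A *design* labels each round as *free* or *lottery*. It gives each lottery round a probability $\theta_t$, which may depend on the buyer's decisions in earlier free rounds. A *plan* $\omega$ specifies a decision for every free round. Let $x_t(\omega)$ be that decision in a free round, and $\theta_t$ in a lottery round. Put
$$X(\omega)=\sum_t\gamma_tx_t(\omega),\qquad N(\omega)=\sum_t\big(1-x_t(\omega)\big).$$
The *energy of the design* is
$$\min_\nu\Big\{\mathbb E N(\omega)+\sum_t\Pr\big[\,|X(\omega)-X(\omega')|\le G_t\big]\Big\},$$
where $\omega,\omega'$ are independent plans with law $\nu$. The design with no lottery rounds has energy $\mathcal E$.

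**The TOLL algorithm.** Take a minimizer $\nu$, set $F(y)=\nu(X\le y)$, and fix $0<\eta<\gamma_T$. Start a ledger at $A_1=0$. In round $t$:

1. Let $\ell_t=\gamma_t$ in a free round and $\ell_t=\theta_t\gamma_t$ in a lottery round. The *list price* $q_t$ is the average of $F$ over $[A_t,A_t+\ell_t]$, or $F(A_t)$ if $\ell_t=0$.
2. A free round is always *open*, and a lottery round is open with probability $\theta_t$. Post $(1-\eta/\gamma_t)q_t$ in an open round and $1$ otherwise.
3. If the round is free and the buyer rejects, set $A_{t+1}=A_t$. Otherwise set $A_{t+1}=A_t+\ell_t$.

The rebate in step 2 is the reward shaping. It adds $\eta$ times the seller's undiscounted list revenue to the buyer's objective.

**Proposition 2 (Regret of TOLL).** Against every fixed value, TOLL has regret at most twice the energy of its design, plus $\eta T/\gamma_T$.

*Proof sketch.* At list prices, some plan in the support of $\nu$ is optimal for the buyer. Because of the rebate, every best response yields at least that plan's list revenue. The first-order conditions for $\nu$ bound the regret of every plan in its support. See Appendix A.2.

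### 5.2 Capping the TV Response

For stochastic values we limit the TV distance by which one decision can move the seller's future price. In a *capped algorithm* with parameters $n<T$ and $\varepsilon>0$, the first $n$ prices ignore the buyer's decisions. Each round $t\le n$ is secretly and independently marked with probability
$$\mu_t=\min\{1,\ \varepsilon\gamma_t/G_{n+1}\}.$$
All later rounds use one price, computed from the prices and decisions in the marked rounds.

**Proposition 3 (A TV cap forces near-truthful play).** Against a capped algorithm, every best response almost surely satisfies
$$\mathbf 1\{v_t>p_t+\varepsilon\}\le a_t\le\mathbf 1\{v_t\ge p_t-\varepsilon\}\qquad\text{for all }t\le n.$$

The proof is in Appendix A.3.

### 5.3 Theoretical Guarantees

**Theorem 1 (Main Theorem).** For every $T\ge3$ and every nonincreasing positive discount sequence,
$$\frac{\mathcal E}{26}\le R^{\rm det}\le2\,\mathcal E,\qquad\qquad\frac{\Phi-1}{16}\le R^{\rm rand}\le2^{O(\sqrt{\log T})}\,\Phi,$$
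where the implied constant is absolute.

*Proof sketch.* Both lower bounds count collisions and apply Corollary 1. Both upper bounds apply Proposition 2. In the randomized case, sparse lottery rounds separate plans whose subset sums would otherwise coincide. See Appendix A.4.

**Theorem 2 (When learning is possible).** Suppose a discount sequence is given for each horizon $T$. The following are equivalent as $T\to\infty$:

- (a) $R^{\rm iid}=o(T)$;
- (b) $R^{\rm det}=o(T)$;
- (c) $R^{\rm rand}=o(T)$;
- (d) $D_s=o(T)$ for every fixed $s$.

If the sequences are the prefixes of one infinite sequence, these conditions hold exactly when $\Gamma(T)=\sum_{t\le T}\gamma_t$ is slowly varying, meaning that $\Gamma(\lfloor\varepsilon T\rfloor)/\Gamma(T)\to1$ for every $\varepsilon\in(0,1)$.

*Proof sketch.* Theorem 1 and (1) show that (d) is necessary. Under (d), a capped algorithm collects a growing number of nearly truthful samples. See Appendix A.5.

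## 6 Examples and Results

**Sequences without sudden drops.** For these sequences, the regret is governed by a single duration.

**Proposition 4.** If $\gamma_t\le2\gamma_{t+1}$ for all $s\le t<T$, then
$$2^{-s-5}D_s-\tfrac1{16}\le R^{\rm rand}\le R^{\rm det}\le12D_s+2\log_2T+2s+6.$$

The proof is in Appendix A.6. Taking $s=3$ gives the following rates.

| Discount sequence | Order of the bound $T_\gamma/12$ of [3] | $R^{\rm det}$ and $R^{\rm rand}$ |
|---|---|---|
| $t^{-\alpha}$, $0<\alpha<1$ | $T^{1-\alpha}$ | $\Theta(T)$ |
| $1/t$ | $\log T$ | $\Theta(T/\log T)$ |
| $t^{-\alpha}$, $1<\alpha<2$ | $1$ | $\Theta(T^{2-\alpha})$ |
| $1/(t(t+1))$ | $1$ | $\Theta(\log T)$ |
| $1,\beta\delta,\beta\delta^2,\dots$ with $0<\beta\le1$ and $\log T\le\frac1{1-\delta}\le T$ | $1+\frac\beta{1-\delta}$ | $\Theta\big(\frac1{1-\delta}\big)$ |

**Sequences with a sudden drop.** In general, the deterministic regret depends on the arithmetic of the weights.

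**Proposition 5 (An exponential separation).** Let $T=2^k$ with $k\ge4$. Let $\gamma_t=1$ for $t\le k+1$ and $\gamma_t=T^{-3}$ afterwards. Then
$$R^{\rm det}=\Omega(T/\log T),\qquad R^{\rm rand}=O(\log T).$$
If $\gamma_t$ is increased by $2^{-t}T^{-1/2}$ for each $t\le k$, then $R^{\rm det}=O(\log T)$.

The proof is in Appendix A.7. The perturbation changes $T_\gamma$ and every $D_s$ by a factor $1+o(1)$, so the orders of these quantities do not determine the order of $R^{\rm det}$.

## 7 Discussion & Conclusion

A rejection conveys information about the buyer's value, and it also makes that information credible by reducing her discounted quantity. A deterministic seller must use the same subset sums for both purposes. Lotteries let the seller adjust the quantity separately, which explains Proposition 5.

**Limitations.** The randomized bounds differ by a factor $2^{O(\sqrt{\log T})}$, and we do not know whether it can be removed. For stochastic values we characterize learnability but do not determine the rate. Our algorithms assume a known discount sequence and exact best responses. Minimizing the energy may take exponential time.

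**Conclusion.** A TV lower bound of the kind used to detect punishment in repeated games also governs price discrimination. Combined with reward shaping, it gives the deterministic minimax regret for every discount sequence up to constants, and the randomized one up to a subpolynomial factor. Combined with a cap on the seller's TV response, it settles when no-regret pricing is possible.

## A Proofs

### A.1 Proof of Proposition 1

All expectations are conditional on $h$. Let $V,V'$ be the optimal discounted surpluses of $v,v'$ from round $s$ onward. Let $X,X'$ be their discounted quantities $\mathbb E\sum_{u\ge s}\gamma_ua_u$. The TV distance in the statement equals $|X-X'|/G_s$.

For the buyer with value $v$, put
$$U=\mathbb E\sum_{u\ge t}\gamma_ua_u(v-p_u),\qquad Y=\mathbb E\sum_{u\ge t}\gamma_u(1-a_u).$$
She could reject everything from round $t$ onward, so $U\ge0$. Hence $Z_t(v\mid h)=U+vY\ge0$.

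The buyer $v'$ can follow the strategy of $v$ before round $t$ and reject from then on. The buyer $v$ can follow the strategy of $v'$ throughout. Therefore
$$V'\ge V-U-(v-v')\big(X-(G_t-Y)\big),\qquad V\ge V'+(v-v')X'.$$
Adding these inequalities gives
$$Z_t(v\mid h)\ge U+(v-v')Y\ge(v-v')\big(G_t-|X-X'|\big),$$
which rearranges to the claim. ∎

### A.2 Proof of Proposition 2

Decisions in closed rounds affect nothing later, and a best response earns zero surplus in those rounds. The buyer therefore maximizes $B+\eta Q$, where
$$B=\mathbb E\sum_{t\text{ open}}\gamma_ta_t(v-q_t),\qquad Q=\mathbb E\sum_{t\text{ open}}a_tq_t.$$

A free round contributes $\int_{A_t}^{A_{t+1}}(v-F(y))\,dy$ to the first sum. Conditionally on the past, a lottery round contributes in expectation the same integral times the probability that the buyer accepts when it is open. The ledger intervals have disjoint interiors, so every strategy satisfies
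$$B\le\int_0^\infty(v-F(y))^+\,dy.\tag{2}$$

Among plans in the support of $\nu$ with $F(X(\omega))\ge v$, choose $\omega$ with the smallest $X=X(\omega)$. Then $F\le v$ to the left of $X$ and $F\ge v$ to its right. Following $\omega$ and accepting every open lottery round gives $B=\int_0^X(v-F(y))\,dy$, which attains (2). Hence every best response has $Q\ge Q(\omega)$. Its expected revenue is thus at least $Q(\omega)-\eta T/\gamma_T$.

Along $\omega$ we have $A_t\ge X-G_t$, so $v-q_t\le F(X)-F(X-G_t)$. Define
$$K(\omega)=\sum_t\nu\{\omega':|X(\omega')-X(\omega)|\le G_t\}.$$
Then
$$Tv-Q(\omega)=vN(\omega)+\sum_tx_t(\omega)(v-q_t)\le N(\omega)+K(\omega).$$

The energy objective is a quadratic function on a finite simplex, with partial derivatives $N+2K$. At the minimizer $\nu$, these derivatives are equal across the support. Their common value is $\mathbb E_\nu[N+2K]$, which is at most twice the energy $\mathbb E_\nu[N+K]$. This bounds $N(\omega)+K(\omega)$ as required. ∎

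### A.3 Proof of Proposition 3

After round $n$, a best response is truthful up to ties. Its expected surplus from those rounds is a function of the final price, with values in $[0,G_{n+1}]$.

Suppose the claim fails in some round $t\le n$ with positive probability. On that event, reverse the decision in round $t$, keep all other decisions through round $n$ as they would have been, and play truthfully afterwards. This gains more than $\varepsilon\gamma_t$ in round $t$ and leaves the first $n$ prices unchanged.

The marks are independent of everything the buyer sees through round $n$, and the final price can change only if round $t$ is marked. Its conditional law therefore moves by at most $\mu_t$ in TV distance. The expected loss is at most $\mu_tG_{n+1}\le\varepsilon\gamma_t$. The modified strategy is strictly better, a contradiction. ∎

### A.4 Proof of Theorem 1

**Deterministic upper bound.** Without lottery rounds, TOLL is deterministic. Apply Proposition 2 and let $\eta\to0$.

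**Deterministic lower bound.** We use the theorem of Alon and Yuster [2]: for i.i.d. real random variables $W,W'$ and every $g>0$,
$$\Pr[|W-W'|\le g]\le3\Pr[|W-W'|\le g/2].$$

Take a deterministic algorithm with worst-case regret $R$. Let $S,S'$ be the sets of rounds rejected by two independent uniform buyers from Section 4.2. Their values exceed $1/2$, so Lemma 1 gives $\mathbb E|S|\le2R$.

The sequence $\varphi_t=\Pr[|\gamma(S)-\gamma(S')|\le G_t]$ is nonincreasing, and
$$c_{1,t}=\Pr\big[|\gamma(S)-\gamma(S')|\le G_t/2\big]\ge\varphi_t/3.$$
By Corollary 1 and Lemma 1,
$$R\ge\sum_t\lambda_t\frac{G_t}8\Big(\frac{\varphi_t}3-\frac1n\Big)\ge\frac1{24}\sum_t\varphi_t-\frac T{8n}.$$
Thus $\mathcal E\le26R+3T/n$. Let $n\to\infty$.

**Randomized lower bound.** Take any algorithm with worst-case regret $R$, and let $r=\lfloor16R\rfloor+1$. Fix $s\le T$, and put
$$H=H_{s,r},\qquad\varphi_t=2^{-s}\frac{G_t}{G_t+H}.$$
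This sequence is nonincreasing.

Given the coins, call a buyer *frugal* if her expected number of rejections from round $s$ onward, conditional on her history $h_s$, is at most $r$. By Lemma 1 and Markov's inequality, each buyer is frugal with probability at least $1-2R/r\ge7/8$. Because $\gamma$ is nonincreasing, a frugal buyer satisfies
$$0\le\sum_{u\ge s}\gamma_u\Pr[a_u=0\mid h_s]\le H.\tag{3}$$

Let $t\ge s$. Partition $[0,H]$ into at most $1+2H/G_t$ intervals of length at most $G_t/2$. Classify frugal buyers by their history and by the interval containing the sum in (3). Buyers in the same class collide at $(s,t)$. For fixed coins there are at most $2^{s-1}$ histories, hence at most $1/\varphi_t$ classes. Cauchy–Schwarz over the classes, followed by Jensen's inequality over the coins, gives
$$c_{s,t}\ge(7/8)^2\varphi_t\ge\varphi_t/2.$$

For $t<s$, classify all buyers by $h_t$ and by the half of $[0,1]$ containing $\pi_v(1\mid h_t)$. This gives $c_{t,t}\ge2^{-t}\ge\varphi_t$.

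Apply Corollary 1 and Lemma 1, and let $n\to\infty$. We obtain $\sum_t\varphi_t\le16R\le r$. This holds for every $s$, so $\Phi\le r\le16R+1$.

**Randomized upper bound.** Let $m=\lceil\sqrt{\log_2T}\rceil\ge2$ and $L=m(m+2)$. If $T\le L$, the trivial bound $T$ suffices. Otherwise split the first $L$ rounds into $m+2$ blocks of length $m$. The lottery rounds are the last round of each block, together with those of rounds $L+1,\dots,L+\Phi$ that do not exceed $T$.

Let $\nu$ choose uniform decisions in the free rounds before $L$ and accept in all later free rounds. It uses $(m+2)(m-1)\ge m^2\ge\log_2T$ random bits. Two independent plans therefore coincide with probability at most $1/T$. Every plan in the support has $N\le L+\Phi$.

We choose the design at random. For each block $j$ and each string of free decisions in blocks $1,\dots,j$, draw $\theta_{jm}$ uniformly from $[0,1]$. For each full string of free decisions before $L$, draw one more uniform variable and use it in every lottery round after $L$. All draws are independent.

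Suppose $\omega$ and $\omega'$ first differ in block $j$. Then $X(\omega)$ contains two uniform variables that do not appear in $X(\omega')$, with coefficients $\gamma_{jm}$ and $H_{L+1,\Phi}$. Since
$$H_{jm,\Phi}\le L\gamma_{jm}+H_{L+1,\Phi},$$
one of these coefficients is at least $H_{jm,\Phi}/(L+1)$. Conditioning on all other variables gives
$$\Pr\big[|X(\omega)-X(\omega')|\le G_t\big]\le\min\Big\{1,\frac{2(L+1)G_t}{H_{jm,\Phi}}\Big\}\le\frac{(2L+3)\,G_t}{G_t+H_{jm,\Phi}}.$$
By Definition 2, the sum of these probabilities over $t$ is at most $(2L+3)2^{jm}\Phi$.

The first difference falls in block $j$ with probability at most $2^{-(j-1)(m-1)}$. The expected energy is therefore at most
$$L+\Phi+1+(2L+3)\Phi\sum_{j=1}^{m+2}2^{j+m-1}=O(m^24^m\Phi).$$
Fix a design that meets this bound and apply Proposition 2. ∎

### A.5 Proof of Theorem 2

Each of (a) and (b) implies (c). By Theorem 1 and (1), condition (c) implies (d).

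For $\varepsilon\in(0,1)$ and $n=\lfloor\varepsilon T\rfloor\ge s$,
$$(n+2-s)\frac{G_{n+1}}{G_s}\le D_s\le n+T\frac{G_{n+1}}{G_s}.$$
Hence (d) is equivalent to
$$G_{\lfloor\varepsilon T\rfloor+1}/G_s\to0\qquad\text{for all fixed }s\text{ and }\varepsilon.\tag{4}$$
For a fixed infinite sequence, $G_1/G_s$ is bounded as $T$ grows. Then (4) reduces to the case $s=1$, which says that $\Gamma$ is slowly varying.

Now assume (4). Fix $\varepsilon\le1/2$ with $1/\varepsilon$ an integer, let $n=\lfloor\varepsilon T\rfloor$, and put $M=\sum_{t\le n}\mu_t$. Take any fixed $s$. If $\mu_s=1$, then $M\ge s$. Otherwise $M\ge\varepsilon(G_s/G_{n+1}-1)$. Since $s$ is arbitrary, $M\to\infty$.

**(d) implies (b).** Scan rounds $1,\dots,n$, and end a block as soon as its sum of $\mu_t$ exceeds $1$. This produces at least $(M-1)/2$ complete blocks, each of $\gamma$-weight greater than $G_{n+1}$. Let $\nu$ be uniform on the prefixes that end with a complete block. The weights of distinct prefixes differ by more than $G_{n+1}$, so
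$$\mathcal E\le2n+\frac{2T}{M-1}\le(2\varepsilon+o(1))T.$$
Apply Theorem 1 and let $\varepsilon\to0$.

**(d) implies (a).** Run a capped algorithm whose first $n$ prices are independent and uniform on $\{\varepsilon,2\varepsilon,\dots,1\}$. Let $\hat d(p)$ be the acceptance frequency among marked rounds with price $p$, or $0$ if there are none. Choose $\hat p$ to maximize $p\hat d(p)$, and post $(\hat p-2\varepsilon)^+$ after round $n$.

The number of marked rounds at each price is a sum of independent indicators with total mean $\varepsilon M\to\infty$. The values are independent of the prices and marks. Apply Hoeffding's inequality to the two indicators in Proposition 3. With probability $1-o(1)$, uniformly over value distributions, every grid price satisfies
$$\Pr[v_1>p+\varepsilon]-\varepsilon\le\hat d(p)\le\Pr[v_1\ge p-\varepsilon]+\varepsilon.$$

Work on this event, and let $p^*$ be an optimal fixed price with per-round revenue $\mathrm{OPT}$. If $p^*\ge3\varepsilon$, the grid price in $[p^*-2\varepsilon,p^*-\varepsilon)$ shows that $\hat p\hat d(\hat p)\ge\mathrm{OPT}-3\varepsilon$. Otherwise that inequality is trivial. Each round after $n$ has expected revenue at least
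$$(\hat p-2\varepsilon)^+\Pr[v_1\ge\hat p-\varepsilon]\ge\hat p\hat d(\hat p)-3\varepsilon\ge\mathrm{OPT}-6\varepsilon,$$
where the probability is over a fresh value. Thus $R^{\rm iid}\le(7\varepsilon+o(1))T$. Let $\varepsilon\to0$. ∎

### A.6 Proof of Proposition 4

The lower bound follows from Theorem 1 and (1).

For the upper bound, put $\rho=G_s/(T-s+1)\ge\gamma_T$ and draw $y$ uniformly from $[0,G_s/2]$. Build $S$ by the classical greedy expansion. Scan $t=s,\dots,T$, add $t$ whenever the residual $y-\gamma(S)$ is at least $\gamma_t$, and stop once the residual is below $\rho$.

Every round added before the first skipped round has $G_t\ge G_s/2$, so there are at most $2D_s$ such rounds. Unless the scan stops first, some round is skipped, because $y<G_s$.

From the first skip onward, induction shows that the residual after round $t$ is below $\gamma_t$, using $\gamma_t\le2\gamma_{t+1}$. Each later addition therefore removes more than half of the residual, and the final residual is below $\rho$. Hence
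$$|S|\le2D_s+\log_2T,\qquad0\le y-\gamma(S)<\rho.$$

For $t\ge s$, it follows that $\Pr[|\gamma(S)-\gamma(S')|\le G_t]\le4(G_t+\rho)/G_s$. Bounding the earlier terms by $1$ gives $\mathcal E\le6D_s+\log_2T+s+3$. Apply Theorem 1. ∎

### A.7 Proof of Proposition 5

Every subset sum lies in $[j,j+T^{-2}]$ for some $j\in\{0,\dots,k+1\}$. These sets are covered by $2k+4$ intervals of length $T^{-2}/2$, and $G_t\ge T^{-2}/2$ for $t\le T/2$. By Cauchy–Schwarz, $\mathcal E\ge T/(4k+8)$. Theorem 1 gives the deterministic lower bound.

For the randomized bound, make round $k+1$ a lottery round with $\theta_{k+1}=\sum_{t\le k}a_t2^{-t}$. Let $\nu$ be uniform on the first $k$ decisions and accept afterwards. Distinct plans have quantities at least $1/T>G_{k+2}$ apart, and two plans coincide with probability $1/T$. The energy is at most $2k+3$, and Proposition 2 applies.

For the perturbed sequence, distinct subsets of $\{1,\dots,k\}$ have weights at least $T^{-3/2}>G_{k+2}$ apart. The uniform distribution on these subsets gives $\mathcal E\le2k+2$, and Theorem 1 applies. ∎
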